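# A short convergence proof for the extended cutting plane method with projected cutting planes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the convergence theorem of Westerlund, Eronen and Mäkelä for the extended cutting plane method with projected cuts. The theorem concerns solvable mixed integer nonlinear programs with a compact linear region and finite convex constraint functions, smooth or nonsmooth. The subproblems are handled by a finite branch and bound search, which may be interrupted. For any tolerance $\varepsilon_g>0$ the algorithm stops after finitely many iterations and, unless its optional gap test stops it earlier, returns an $\varepsilon_g$-feasible minimum. The proof rests on one observation: the supremum of all the cuts is a finite convex function, and hence continuous. No Lipschitz constant, subgradient bound or count of integer solutions is used.

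**Keywords:** Mixed-integer nonlinear programming; nonsmooth convex optimization; projected cutting planes; finite termination

**Mathematics Subject Classifications:** 90C11; 90C25; 65K05

## 1. Introduction

Kelley [1] solved convex programs by linear programs over a shrinking sequence of polytopes. Westerlund and Pettersson [2] carried the method over to convex mixed integer nonlinear programming (MINLP) under the name extended cutting plane (ECP) method. Later versions interrupt the mixed integer linear programming (MILP) subproblems before optimality [3], admit nonsmooth constraints [4], or move the point of linearization by a projection [5]. Westerlund, Eronen and Mäkelä [6] combined these features in the PECP algorithm. Their main result [6, Theorem 4.5] is that it finds an $\varepsilon_g$-feasible minimum of a convex problem with a compact linear region in finitely many iterations.

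The proof in [6], the only one we know for this algorithm, follows the classical pattern of [1,4,7]. The slopes of the cuts are bounded by a Lipschitz constant, so each cut removes a ball of fixed radius, and compactness leaves room for only finitely many such balls. A second argument counts integer solutions to show that all subproblems are eventually solved to optimality. More recent analyses of related methods also build on the classical result. Serrano et al. [8] reduce the supporting hyperplane method to Kelley's method, and Tamm and Kronqvist [9] use the convergence of ECP to prevent cycling in outer approximation.

In this paper both arguments are replaced. If there were infinitely many cuts, their supremum would be a continuous function that is at least $\varepsilon_g$ at all the points cut off and at most zero at an accumulation point of them. This is impossible, so there is a last cut. After it, the algorithm merely continues a single branch and bound search. Avoiding the slope bound has a further benefit. Projected points can leave the region on which the Lipschitz constant of [6] is taken, and the estimate used there can then fail, as we show in Section 5.

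The ingredients are not new. The use of an accumulation point goes back to [1], and the observation that valid cuts make each subproblem a relaxation is common to all the works above. Passing to the limit of an increasing sequence of cutting plane models is familiar from stochastic dual dynamic programming [10,11], and Lemma 4.1 below is a close relative of Dini's theorem. Our contribution is to show that this device gives the whole theorem of [6] with no estimates on the cuts.

## 2. The MINLP problem

We consider the problem

$$
z^*=\min\{c^Tx \mid x\in L\cap C\cap Y\}, \tag{P}
$$

where $L\subset\mathbb R^n$ is a compact polyhedron, given by the linear constraints and the bounds, and

$$
C=\{x\mid g_i(x)\le 0,\ i=1,\dots,m\},\qquad Y=\{x\mid x_i\in\mathbb Z,\ i\in I_{\mathbb Z}\}.
$$

The functions $g_i:\mathbb R^n\to\mathbb R$ are convex, and (P) is assumed to have an optimal solution. We write $\tilde g=\max_i g_i$. A vector $\xi$ is a subgradient of $\tilde g$ at $y$, written $\xi\in\partial\tilde g(y)$, if

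$$
\tilde g(y)+\xi^T(x-y)\le \tilde g(x)\quad\text{for all }x. \tag{1}
$$

Fix $\varepsilon_g>0$. As in [6], a point $x\in L\cap Y$ is an *$\varepsilon_g$-feasible minimum* if $\tilde g(x)\le\varepsilon_g$ and $c^Tx\le z^*$.

## 3. Projected cutting planes

This section restates the method of [6] and records the two properties of its cuts that we need.

### 3.1. The PECP algorithm

The algorithm works with the subproblems

$$
\min\{c^Tx\mid x\in L_k\cap Y\}, \tag{$P_k$}
$$

where $L_k$ is $L$ with the cuts generated so far. A branch and bound solver is run on $(P_k)$ until it has found $\mathrm{msl}$ integer feasible solutions or has certified optimality. It returns a point $x_k\in L_k\cap Y$. If $\mathrm{msl}$ is then raised, the search can be resumed in the same tree, and $x_k$ is overwritten.

As in the convergence analysis of [6], there is no cap on $\mathrm{msl}$, and the search is exact and finite. We use this only in the following form.

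**(S)** On a fixed feasible subproblem every call of the solver ends, and after finitely many resumptions the solver returns a certified optimal solution.

This is the usual finiteness of the branch and bound tree when the integer variables are bounded. Given a gap tolerance $\varepsilon>0$ and initial bounds $LB_{\rm low}<UB_{\rm high}$, the steps are as follows, with the labels of [6].

- **(A)** Set $k=0$, $L_0=L$, $\mathrm{msl}=1$, $LB=LB_{\rm low}$ and $UB=UB_{\rm high}$.
- **(B)** Start the solver on $(P_k)$ and go to (D).
- **(C)** Resume the solver on $(P_k)$.
- **(D)** Record whether the returned point $x_k$ is certified optimal.
- **(E)** If $\tilde g(x_k)\le\varepsilon_g$, set $UB=\min\{UB,c^Tx_k\}$.
- **(F)** If $x_k$ is certified, set $LB=\max\{LB,c^Tx_k\}$.
- **(G)** Stop if **(G1)** $x_k$ is certified and $\tilde g(x_k)\le\varepsilon_g$, or if **(G2)** $|UB-LB|\le\varepsilon$.
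- **(H)** If $x_k$ is not certified and $\tilde g(x_k)\le\varepsilon_g$, raise $\mathrm{msl}$ by one and go to (C).
- **(I)** Compute a projected cut $l_k(x)\le0$ and add it to $L_k$ to obtain $L_{k+1}$. Linearizations of the individual $g_i$ may be added as well.
- **(J)** Raise $k$ by one and go to (B).

An iteration is one call of the solver. Step (I) is reached only if $\tilde g(x_k)>\varepsilon_g$, since otherwise (G1) or (H) applies.

### 3.2. The projection step

The data are a matrix $D$, a threshold $\varepsilon_P>\varepsilon_g$ and a limit $P$ on the number of projections. Start from $y=x_k$ and $\xi\in\partial\tilde g(x_k)$. As long as $\tilde g(y)>\varepsilon_P$ and $d=D\xi\neq0$, and at most $P$ times, compute

$$
y'=y-\frac{\tilde g(y)}{d^Td}\,d,\qquad \xi'\in\partial\tilde g(y').
$$

If $\tilde g(y')+\xi'^T(x_k-y')>\varepsilon_g$, replace $(y,\xi)$ by $(y',\xi')$. Otherwise keep $(y,\xi)$ and end the procedure. The final pair defines

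$$
l_k(x)=\tilde g(y)+\xi^T(x-y).
$$

This affine function satisfies

$$
l_k\le\tilde g\qquad\text{and}\qquad l_k(x_k)\ge\varepsilon_g. \tag{2}
$$

The first inequality is (1). The second holds for the starting pair because $\tilde g(x_k)>\varepsilon_g$, and the acceptance test preserves it.

Every cut added in (I) lies below $\tilde g$, and so holds on $C$. Thus each $(P_k)$ is a relaxation of (P), and in particular it is feasible.

## 4. Convergence properties of the PECP algorithm

We first show that there is a last cut.

**Lemma 4.1.** *Step (I) is executed only finitely many times.*

*Proof.* Suppose that it is executed for every $k\ge0$, and let $x_k$ be the point at which this happens. Put

$$
h=\sup_{k\ge0}\,l_k .
$$

This function is convex, and it is finite because $l_0\le h\le\tilde g$. Hence it is continuous. Let $\bar x$ be an accumulation point of $(x_k)$ in the compact set $L$. Since $l_k(x_j)\le0$ for all $j>k$, we have $l_k(\bar x)\le0$ for every $k$, that is, $h(\bar x)\le0$. But $h(x_k)\ge l_k(x_k)\ge\varepsilon_g$ for every $k$, so $h(\bar x)\ge\varepsilon_g>0$, a contradiction. ∎

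The continuity of finite convex functions is standard [12, Corollary 10.1.1], and the half of it used here takes one line. If $\delta=\|x-\bar x\|_1\le1$, then $x$ is a convex combination of $\bar x$, with weight $1-\delta$, and the points $\bar x\pm e_i$, where the $e_i$ are the unit vectors. Therefore

$$
h(x)\le(1-\delta)\,h(\bar x)+\delta\max_{i,\pm}h(\bar x\pm e_i),
$$

and so $\limsup_{x\to\bar x}h(x)\le h(\bar x)$.

We can now prove the convergence theorem. Its first assertion and part (i) give Theorem 4.5 of [6]. Part (ii) covers the gap test, which the proof in [6] does not discuss.

**Theorem 4.2.** *Let the functions $g_i:\mathbb R^n\to\mathbb R$ be convex, let $L$ be compact and let (P) have an optimal solution. Suppose that $\varepsilon_g>0$ and that the solver satisfies (S). Then the PECP algorithm stops after finitely many iterations, and the following hold.*

*(i) If it stops by (G1), as it must when the gap test (G2) is not used, then $x_k$ is an $\varepsilon_g$-feasible minimum of (P).*

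*(ii) If it stops by (G2) and $LB_{\rm low}\le z^*<UB_{\rm high}-\varepsilon$, then the point $x\in L\cap Y$ that last lowered $UB$ satisfies $\tilde g(x)\le\varepsilon_g$ and $c^Tx\le z^*+\varepsilon$.*

*Proof.* Suppose that the algorithm never stops. By Lemma 4.1, from some iteration on it always leaves through (H). It then resumes the solver on one fixed subproblem forever without obtaining a certified optimum, contrary to (S).

A certified $x_k$ minimizes $c^Tx$ over a relaxation of (P), so $c^Tx_k\le z^*$. This proves (i).

It also shows that $LB\le z^*$ throughout in case (ii). At the stop we then have $UB\le LB+\varepsilon\le z^*+\varepsilon<UB_{\rm high}$. Thus $UB$ was lowered in (E), and the last point to lower it has the stated properties. ∎

The two exits have to be distinguished in any proof. With a large $\varepsilon$, the test (G2) stops the algorithm in its first iteration whatever the value of $\tilde g(x_0)$, so it cannot carry the guarantee in (i).

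The proof uses the projection step only through (2). It therefore treats standard and projected cuts together, for all $D$, $P$ and $\varepsilon_P$, and it also covers the non-strict acceptance test of [6, Theorem 4.3]. It does not depend on the value of $\mathrm{msl}$ with which a new subproblem is started. In [6, Lemma 4.4], by contrast, $\mathrm{msl}$ is made to grow beyond the number of integer solutions.

**Remark 4.3.** The proof also applies if the $g_i$ are finite and convex only on a convex set $\Omega\supset L$, provided that the algorithm linearizes only at points of $\Omega$ where subgradients exist. Then (2) holds on $\Omega$, so $h$ is finite and convex on the polytope $L$. A finite convex function on a polytope is upper semicontinuous relative to that polytope (see [13] or [12, Theorem 10.2]), and this is all that Lemma 4.1 requires. In this setting $\tilde g$ need not be Lipschitz continuous on $L$.

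## 5. An illustrative example

Let $K$ be the Lipschitz constant of $\tilde g$ on $L$. The proof of [6, Theorem 4.3] uses $\|\xi\|\le K$ for the subgradient at the projected point. It deduces that no later MILP point lies within distance $\varepsilon_g/(2K)$ of a point that has been cut off. The following example shows that both claims can fail.

For $M>1$, consider

$$
\begin{aligned}
\min\quad &-u+v\\
\text{subject to}\quad &g_1(u,v)=u+v\le0,\\
&g_2(u,v)=u-Mv-1\le0,\\
&-1\le u\le2,\quad 0\le v\le1,\quad u\in\mathbb Z .
\end{aligned}
$$

Let $L$ be the box, and take $D=I$, $P=1$, $\varepsilon_P=1$ and $0<\varepsilon_g<1$. We add one cut per iteration and do not use the gap test. On $L$ we have $g_1-g_2\ge1$. Hence $\tilde g=g_1$ on a neighbourhood of $L$, and $K=\sqrt2$.

The linear relaxation of $(P_0)$ has the unique solution $x_0=(2,0)$, which is integer feasible. Here $\tilde g(x_0)=2$, and the projection gives $y=(1,-1)\notin L$. At this point $g_1=0$ and $g_2=M$, so $\xi=(1,-M)$ and $l_0=g_2$. The cut is accepted because $l_0(x_0)=1>\varepsilon_g$. However, $\|\xi\|=\sqrt{1+M^2}>K$.

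The linear relaxation of $(P_1)$ has the unique solution $x_1=(2,1/M)$, again integer feasible. Its distance from $x_0$ is $1/M$, which is less than $\varepsilon_g/(2K)$ for large $M$.

The classical argument can be repaired by one more estimate. For the slope $\xi\ne0$ of $l_k$, (2) gives

$$
\|\xi\|\le l_k\bigl(x_k+\xi/\|\xi\|\bigr)\le\tilde g\bigl(x_k+\xi/\|\xi\|\bigr),
$$

so $K$ may be replaced by the maximum of $\tilde g$ over the points within distance one of $L$. The proof in Section 4 needs no such step, since it never asks where a cut was generated or how steep it is.

## 6. Conclusions

For convex problems with a compact linear region, finite termination of the PECP algorithm follows from two facts: the supremum of the cuts is continuous, and a single branch and bound search is finite. This gives the convergence theorem of [6] under its original assumptions, without the slope estimate or the analysis of the solution limit. The same proof applies to any rule that produces affine functions satisfying (2). Like the theorem it proves, the argument is qualitative and gives no bound on the number of iterations.
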